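# Precision Needed by Approximate Policy Iteration to Reproduce Exact Policy Improvement in Undiscounted Lattice Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** In undiscounted optimal control, approximate policy iteration (API) is known to reproduce exact policy iteration when its relative error is small compared with an action gap that is uniform over all admissible policies. We study how much error such a result can tolerate when the dynamics are fixed and the costs are chosen as favorably as possible. We require exact and approximate improvement to have the same unique greedy policy, for every admissible policy and every approximator with relative error $2^{-B}$. For costs in $[1,3]$, the least possible $B$ is $\Theta(\log N)$ on the $N\times N$ lattice with four moves. It is $\Theta(\log^2N)$ on a two-action $N\times N$ torus with a clock, and $\Theta(N)$ on the lattice with eight moves or two floors. The last lower bound holds for every positive cost function. It rests on a combinatorial theorem: for large $t$, every weighting of the complete digraph on $t$ nodes by numbers in $[0,1]$ has two internally disjoint paths with common ends whose weights differ by at most $e^{-\Omega(t)}$.

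**Keywords** Approximate policy iteration · Action gap · Approximation error · Optimal control · Lower bound

## Introduction

Most optimal control problems have no closed-form solution. Reinforcement learning and adaptive dynamic programming solve them iteratively, often by policy iteration (PI). When value functions are stored by an approximator, the method becomes approximate policy iteration (API), and one has to decide how accurate the approximator should be.

A large literature addresses this question. For discounted problems, Bertsekas and Tsitsiklis [2] and Munos [14] bounded the loss of API, and the bound of [2] is tight [2, 15]. Farahmand [6] obtained faster rates from the action gaps of the optimal value function. For undiscounted problems, Liu and Wei [13] and Heydari [10] analyzed value iteration with errors. Granzotto et al. [8] proved robust stability and near-optimality of PI.

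Zhu, Zhao, He and Ji [18] reached an exact conclusion. They assumed that, for every admissible policy, the greedy action beats all other actions by a margin $\rho$. They showed that API then makes the same improvement steps as PI if its relative error is below an explicit threshold. A gap taken over all policies, with exact ties ignored, also governs the sample bound of Chen, Ross and Youssef [4].

However, these results leave open how large the gap can be. Some costs have ties, including those of the puddle world in [18], but ties can be removed by perturbing the costs. The question is whether any choice of costs gives a useful gap for given dynamics.

Here, we answer this question for lattice systems. We count the bits of relative precision that guarantee the same unique greedy policy in API and PI, for every admissible policy and every approximator of that precision. Table 1 gives the results. With four moves, a small explicit perturbation of any bounded integer cost makes an inverse-polynomial error tolerable. Once diagonal moves are allowed, the tolerable error is exponentially small for every positive cost. For these dynamics, no further assumption on the costs can give the step-by-step theorem of [18] an inverse-polynomial threshold.

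**Table 1** Bits of precision needed under the most favorable costs in $[1,3]$, as $N\to\infty$

| System | Bits |
|---|---|
| $N\times N$ lattice, four moves | $\Theta(\log N)$ |
| $N\times N$ torus, two actions, horizon $2N^2$, $N$ a power of two | $\Theta(\log^2 N)$ |
| $N\times N$ lattice, eight moves | $\Theta(N)$ |
| $N\times N\times2$ lattice, six moves | $\Theta(N)$ |

The closest earlier work concerns nonzero circulations, which are skew-symmetric edge weights with a nonzero sum on every simple cycle. Polynomially bounded weights exist on planar graphs [3, 16] and on some larger classes [5]. Our four-move construction uses the area weights of [16]. Our other constructions use the familiar idea of weighting by levels of a decomposition [5, 17]. On the complete bipartite graph $K_{t,t}$, Gopalan et al. [7] proved a quasi-polynomial lower bound. Kane, Lovett and Rao [12] improved it to $2^{t/2-2}$ using representation theory.

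These lower bounds do not yield a small action gap. The cycle they produce may change direction many times, whereas PI compares two forward trajectories under costs that need not be skew-symmetric. Our main technical contribution is an exponential bound for cycles made of just two directed paths. It implies the labeling bound of [12] with a smaller constant in the exponent. The proof combines a zero-freeness argument in the style of [1, 9] with the Fourier approach to recurrence of [11].

The sections "Policy Iteration" and "Approximate Policy Iteration" fix the setting. The general bounds are proved in "Precision of Approximate Policy Iteration" and applied in "Lattice Examples." The last section discusses their scope.

## Policy Iteration

We study a deterministic system

$$x_{k+1}=f(x_k,u_k)\tag{1}$$

with a set $\Omega$ of $n$ states and a finite set of at least two actions. The goal $0\in\Omega$ is absorbing and has no cost. At the other states, the cost $r(x,u)$ is positive.

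**Definition 1** (*Admissible*) A policy $h$ is admissible if it drives every state to the goal.

We assume that such a policy exists. Its total cost is denoted by $V^h$, and

$$Q^h(x,u)=r(x,u)+V^h(f(x,u)),\qquad V^h(x)=Q^h(x,h(x)).\tag{2}$$

An action is greedy at $x$ if it minimizes $Q^h(x,\cdot)$. PI replaces $h$ by a greedy policy. An admissible policy is optimal exactly when it is greedy for its own value function.

**Definition 2** (*Uniform gap*) The gap $\rho(r)$ is the minimum, over admissible $h$ and $x\ne0$, of the difference between the two smallest entries of $Q^h(x,\cdot)$, counted with multiplicity.

Thus $\rho(r)$ is the best constant in Assumption 3 of [18], with the goal left out.

Call $u$ *returning* at $x\neq0$ if the trajectory of $h$ from $f(x,u)$ contains $x$. The action $h(x)$ is not returning. A returning action satisfies

$$Q^h(x,u)\ge r(x,u)+Q^h(x,h(x)),\tag{3}$$

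so it is never greedy. The other actions are compared through the following notion.

**Definition 3** (*Fork*) A fork consists of two paths of (1), called branches, from a state $x$ to a different state $z$. The branches repeat no state, start with different actions, and share no state except $x$ and $z$. For a function $s$ on state–action pairs, the imbalance $D_s$ is the sum of $s$ along the first branch minus its sum along the second.

Two nonreturning actions, each followed by $h$ up to the first common state, form a fork. The difference of their $Q^h$ values is its imbalance $D_r$.

## Approximate Policy Iteration

As in [18], an approximator $P$ maps functions on $\Omega$ to functions on $\Omega$. A policy is evaluated by

$$\hat V^h_0=0,\qquad \hat V^h_{j+1}=P\big(r(\cdot,h(\cdot))+\hat V^h_j(f(\cdot,h(\cdot)))\big).\tag{4}$$

After some number $j\ge n$ of sweeps, the next policy minimizes $r(x,u)+\hat V_j^h(f(x,u))$. We use the error model of [18].

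**Assumption 1** For some $0<\sigma<1$, every function $g\ge0$ satisfies $(1-\sigma)g\le P(g)\le(1+\sigma)g$.

Under its standing assumptions, Theorem 2 of [18] states that the exact and approximate greedy policies coincide if

$$\sigma<\min\Big\{\gamma,\ \tfrac12\big(b_0-\sqrt{b_0^2-4\gamma}\big)\Big\},\qquad b_0=(1+\gamma)\Big(1+\frac{2C}{\rho}\Big).\tag{5}$$

Here $C$ bounds the value function being evaluated, and $r(x,h(x))\ge\gamma V^h(f(x,h(x)))$ for all admissible $h$. To see how far (5) can be improved, we define the best threshold for which that conclusion holds.

**Definition 4** (*Tolerance and precision*) A number $\sigma\in(0,1)$ is safe if, for every admissible $h$, every $P$ satisfying Assumption 1 and every $j\ge n$, the functions $V^h$ and $\hat V^h_j$ have the same unique greedy action at each $x\ne0$. The tolerance $\sigma^*(r)$ is the supremum of the safe numbers, or zero if there are none. The precision of the system is

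$$B=\inf_{1\le r\le3}\ \log_2\frac1{\sigma^*(r)}.$$

Every positive number below a safe number is safe. From now on, $K$ and $c$ denote positive absolute constants, which may change between statements.

## Precision of Approximate Policy Iteration

We first relate the tolerance to forks. If integer weights unbalance every fork, they can be used to remove all ties.

**Theorem 1** Let $s$ be an integer-valued function on state–action pairs and let $S\ge1$. Suppose that $|s|\le S$ and that $1\le|D_s|\le S$ for every fork. Let the cost $r_0$ take values in $\{1,\dots,R\}$, and put $r=r_0+s/(2S)$. Then

$$\rho(r)\ge\frac1{2S},\qquad \sigma^*(r)\ge\frac1{16n^2RS},\tag{6}$$

and the optimal policy for $r$ is optimal for $r_0$. In particular, $B\le\log_2(32n^2S)$.

*Proof* We have $1/2\le r\le2R$. By (3), a returning action is at least $1/2$ worse than a greedy action. Two nonreturning actions differ by $D_{r_0}+D_s/(2S)$. The first term is an integer, and the second has absolute value in $[1/(2S),1/2]$. This proves the bound on $\rho(r)$.

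The sum has the sign of $D_{r_0}$ whenever $D_{r_0}\ne0$. Hence, for any fixed $h$, an action greedy under $r$ is also greedy under $r_0$. This proves the statement about optimality.

Induction on the number of steps to the goal gives

$$(1-\sigma)^nV^h\le\hat V_j^h\le(1+\sigma)^nV^h\qquad(j\ge n).$$

Take $\sigma=1/(16n^2RS)$. Since $V^h\le2nR$, $(1+\sigma)^n\le1+2n\sigma$ and $(1-\sigma)^n\ge1-n\sigma$, we obtain

$$-\frac1{8S}\le\hat V_j^h-V^h\le\frac1{4S}.$$

A difference of two action values therefore changes by less than $1/(2S)$, so $\sigma$ is safe. The bound on $B$ follows by taking $r_0\equiv2$. □

In the other direction, a nearly balanced fork matters only if no third action is better than both branches.

**Definition 5** (*Exposed fork*) An admissible policy $h$ exposes a fork starting at $x$ if both branches have interior states, $h$ follows the branches at those states, and all actions at $x$ other than the two initial actions of the fork are returning.

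**Theorem 2** Suppose $h$ exposes a fork. For each branch, sum $V^h$ over its interior states, and let $W$ be the smaller sum. Then

$$\rho(r)\le|D_r|,\qquad\sigma^*(r)\le|D_r|/W.\tag{7}$$

*Proof* By (3), the initial action $u$ of a cheaper branch is greedy. The other initial action is worse by $|D_r|$, which gives the first bound.

Let $P$ multiply by $1+\sigma$ at the interior states of that cheaper branch and change nothing elsewhere. For $j\ge n$, the evaluation is exact at the interior states of the other branch and at the end of the fork, because their trajectories avoid the altered states. If $y$ is an altered state with successor $y'$, then

$$\hat V_j^h(y)-V^h(y)=\sigma V^h(y)+(1+\sigma)\big(\hat V_j^h(y')-V^h(y')\big).$$

Thus the value of $u$ is overestimated by at least $\sigma W$. If $\sigma W>|D_r|$, then $u$ is not greedy for $\hat V^h_j$, and $\sigma$ is not safe. □

In this proof, (4) is constant for $j\ge n$, with some limit $\hat V$, so further sweeps do not help. The same $\hat V$ arises from an idempotent $P$: at each altered state $y$, round the values in $[\hat V(y)/(1+\sigma),\hat V(y)]$ up to $\hat V(y)$. If $D_r\neq0$, API selects an action that is strictly worse under $Q^h$.

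Next, we look for nearly balanced forks in the complete digraph on the nodes $[t]=\{1,\dots,t\}$. Put

$$\ell=\lfloor2^{-53}t\rfloor,\qquad L=2\ell,$$

and assume $\ell\ge3$. We call the elements of the cycle $\mathbb Z_L$ *positions*. Let $\varphi:\mathbb Z_L\to[t]$ be a uniformly random injection. It gives two internally disjoint directed paths with common ends,

$$\varphi_0,\varphi_1,\dots,\varphi_\ell\qquad\text{and}\qquad\varphi_0,\varphi_{-1},\dots,\varphi_{-\ell}.\tag{8}$$

For a complex $t\times t$ matrix $a$, define

$$G(a)=\mathbb E\prod_{p=0}^{\ell-1}a_{\varphi_p\varphi_{p+1}}\,\overline{a_{\varphi_{-p}\varphi_{-p-1}}}.\tag{9}$$

The reflection $p\mapsto-p$ conjugates the product, so $G(a)$ is real. If the two paths were independent given their ends, $G(a)$ would be an average of squared moduli. The next theorem shows that disjointness destroys this nonnegativity only by an exponentially small amount.

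**Theorem 3** If all entries of $a$ have modulus one, then $G(a)\ge-Ke^{-ct}$.

*Proof* Put $\beta=2^{-20}$ and

$$d=\mathbb E\,|a_{ij}a_{jk}-a_{ij'}a_{j'k}|,$$

where $i,j,j',k$ are independent uniform nodes.

*Step 1: the case $d\ge\beta/6$.* Let $\kappa(i,j,j',k)=|a_{ij}a_{jk}+a_{ij'}a_{j'k}|/2\in[0,1]$. The parallelogram identity and Jensen's inequality give

$$\mathbb E\kappa\le1-d^2/8\le1-\beta^2/288.$$

Let $g=\lfloor\ell/3\rfloor$. Sample distinct nodes $\varphi'_0,\dots,\varphi'_{g-1}$ uniformly outside the image of $\varphi$. Exchanging $\varphi_{3p+1}$ with $\varphi'_p$, for any set of indices $p<g$, preserves the joint distribution. Different exchanges affect different factors of (9). Averaging over all $2^g$ choices gives

$$|G(a)|\le\mathbb E\prod_{p=0}^{g-1}\kappa(\varphi_{3p},\varphi_{3p+1},\varphi'_p,\varphi_{3p+2}).$$

The arguments form a sample of $4g\le L$ nodes without replacement. Given the earlier quadruples, the next one is distributed as four independent nodes conditioned on an event of probability at least $1-4L/t$. Its conditional mean of $\kappa$ is therefore at most $\mathbb E\kappa+4L/t$. Since $4L/t\le2^{-50}\le\beta^2/576$, we get

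$$|G(a)|\le(1-\beta^2/576)^g\le Ke^{-ct}.$$

*Step 2: normalization when $d<\beta/6$.* Fix $j',k$ for which the conditional mean in the definition of $d$ is at most $d$. With $\xi_i=a_{ij'}a_{j'k}$ and $\zeta_j=\overline{a_{jk}}$, we have

$$\mathbb E|a_{ij}-\xi_i\zeta_j|\le d.$$

Substitute this approximation for each of the four entries in the definition of $d$. With $j,j'$ again independent and uniform, this gives $\mathbb E|\xi_j\zeta_j-\xi_{j'}\zeta_{j'}|\le5d$. Hence some $\lambda$ of modulus one satisfies $\mathbb E|\xi_j\zeta_j-\lambda|\le5d$, and

$$\mathbb E|a_{ij}-\lambda\xi_i\overline{\xi_j}|\le6d<\beta.$$

Dividing every $a_{ij}$ by $\lambda\xi_i\overline{\xi_j}$ leaves (9) unchanged, since the paths (8) have the same length and the same ends. So we may assume

$$a_{ij}=1+b_{ij},\qquad|b_{ij}|\le2,\qquad\mathbb E|b_{ij}|\le\beta.\tag{10}$$

*Step 3: an integral formula.* For a set $F$ of edges of the cycle $\mathbb Z_L$, let $\Pi(F)$ be the set of their endpoints, and let $v(F)=|\Pi(F)|$. For $\psi:\Pi(F)\to[t]$, let $b(F,\psi)$ be the product of one factor for each edge in $F$. For $0\le p<\ell$, the edge $\{p,p+1\}$ has the factor $b_{\psi_p\psi_{p+1}}$, and the edge $\{-p,-p-1\}$ has the factor $\overline{b_{\psi_{-p}\psi_{-p-1}}}$. For $y>0$ and $\tau\in[0,1]$, put

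$$\Xi(y,\tau)=\sum_F\ \sum_{\psi\text{ injective}}\tau^{|F|}\,y^{-v(F)}\,b(F,\psi).$$

The empty set contributes one. By reflection, $\Xi$ is real.

The probability that $\varphi$ extends a given injection on $v$ positions is

$$\frac{(t-v)!}{t!}=\int_0^\infty y^{-v}\,\frac{y^te^{-y}}{t!}\,dy.$$

Expanding (9) by means of (10) therefore gives

$$G(a)=\int_0^\infty\Xi(y,1)\,\frac{y^te^{-y}}{t!}\,dy.\tag{11}$$

*Step 4: positivity for $y\ge t/2$.* A *piece* is a pair $\Gamma=(J,\psi)$, where $J$ is a nonempty connected edge set and $\psi$ is injective on $\Pi(J)$. Its weight is $\omega_\Gamma=\tau^{|J|}y^{-v(J)}b(J,\psi)$. Its support consists of its positions and its nodes, and is a subset of the disjoint union $\mathbb Z_L\sqcup[t]$. The size of the support is $|\Gamma|=2v(J)$.

Split each $F$ into connected components. This shows that $\Xi$ is the sum of $\prod_\Gamma\omega_\Gamma$ over all families of pieces with disjoint supports. We claim that every element $o\in\mathbb Z_L\sqcup[t]$ satisfies

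$$\sum_{\Gamma:\ o\in\operatorname{supp}\Gamma}|\omega_\Gamma|\,2^{|\Gamma|}\le1.\tag{12}$$

A connected set $J$ with $\nu$ edges has at most $\nu+1$ positions and contains at least $\nu/2$ pairwise disjoint edges. If the values of $\psi$ are independent and uniform, the factors on disjoint edges are independent. So (10) gives $\mathbb E|b(J,\psi)|\le2^\nu\beta^{\nu/2}$. Because $t/y\le2$, the pieces with this $J$ contribute at most

$$8^{\nu+1}2^\nu\beta^{\nu/2}=8\cdot64^{-\nu}$$

to the sum. At most $\nu+1$ such sets $J$ contain a given position. Thus, if $o$ is a position, the sum in (12) is at most $8\sum_{\nu\ge1}(\nu+1)64^{-\nu}<1$.

If $o$ is a node, first choose the position that $\psi$ maps to $o$, in $L$ ways. Fixing this value contributes a factor $1/t$. It affects at most one of the disjoint edges, which costs a factor of at most $1/\beta$. The previous bound is multiplied by $L/(\beta t)<1$, and (12) is proved.

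For $Y\subseteq\mathbb Z_L\sqcup[t]$, let $\Xi_Y$ be the sum over the families supported in $Y$. We prove by induction on $|Y|$ that

$$|\Xi_Y|\ge\tfrac12|\Xi_{Y\setminus\{o\}}|>0\qquad(o\in Y).$$

We have $\Xi_\emptyset=1$ and

$$\Xi_Y=\Xi_{Y\setminus\{o\}}+\sum_{\Gamma:\ o\in\operatorname{supp}\Gamma\subseteq Y}\omega_\Gamma\,\Xi_{Y\setminus\operatorname{supp}\Gamma}.$$

The induction hypothesis gives $|\Xi_{Y\setminus\operatorname{supp}\Gamma}|\le2^{|\Gamma|-1}|\Xi_{Y\setminus\{o\}}|$. By (12), the last sum has modulus at most $|\Xi_{Y\setminus\{o\}}|/2$, which completes the induction.

Thus $\Xi(y,\tau)$ never vanishes for $\tau\in[0,1]$. It is real and continuous in $\tau$, and $\Xi(y,0)=1$. Hence $\Xi(y,1)>0$ for all $y\ge t/2$.

*Step 5: the range $y<t/2$.* Here $|\Xi(y,1)|\le\sum_F2^{|F|}(t/y)^{v(F)}\le(3t/y)^L$. The function $y^{t-L}e^{-y}$ increases on $[0,t/2]$, and $t!\ge(t/e)^t$. So (11) and Step 4 give

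$$G(a)\ge-\frac t2\,6^L\Big(\frac{\sqrt e}{2}\Big)^t\ge-Ke^{-ct}.$$

□

**Corollary 1** Give the arcs of the complete digraph on $[t]$ arbitrary weights $w_{ij}\in[0,M]$. Then some pair of paths of the form (8) has weights differing by at most $KMe^{-ct}$.

*Proof* Let $X$ be the difference of the two path weights, so that $|X|\le\ell M$. Let $\varepsilon=\min|X|$, and assume $\varepsilon>0$. Apply Theorem 3 to $a_{ij}=\exp(\sqrt{-1}\,\theta w_{ij})$, with $w_{ii}=0$. It gives $\mathbb E\cos\theta X\ge-\eta$ for all real $\theta$, where $\eta=Ke^{-ct}$.

The Fejér kernel $\Phi(\theta)=(1-\cos\varepsilon\theta)/(\pi\varepsilon\theta^2)$ is a probability density, and

$$\int_{\mathbb R}\Phi(\theta)\,\mathbb E\cos\theta X\,d\theta=\mathbb E\max\{0,1-|X|/\varepsilon\}=0.$$

For $|\theta|\le1/(\ell M)$, we have $\cos\theta X\ge1/2$ and $\Phi(\theta)\ge\varepsilon(1-\cos1)/\pi\ge\varepsilon/7$. Therefore $0\ge\varepsilon/(7\ell M)-\eta$. The factor $7\ell$ is absorbed by changing $K$ and $c$. □

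The exponential order is best possible, since the weights $w_{ij}=2^{-j}$ make every difference at least $2^{-t}$.

Theorem 3 also applies to weights in a finite abelian group $H$. Averaging over characters gives $\Pr(X=0)\ge1/|H|-\eta$, which is positive if $|H|<1/\eta$. Given edge labels $\lambda_{ij}$ on $K_{t,t}$, take $w_{ij}=\lambda_{ij}-\lambda_{jj}$. Then $X$ is the alternating sum around a simple cycle of $K_{t,t}$. So labels that make all such sums nonzero require $|H|\ge e^{\Omega(t)}$, as in [12].

It remains to transfer Corollary 1 to systems with few actions and to expose the resulting fork.

**Assumption 2** There is a connected undirected graph on $\Omega$ such that, at each $x\ne0$, every neighbor is reached by exactly one action and all other actions leave $x$ unchanged.

**Definition 6** (*Crossbar*) A crossbar of order $t$ in this graph consists of disjoint induced paths $\mathcal A_1,\dots,\mathcal A_t,\mathcal B_0,\dots,\mathcal B_t$, with the goal in $\mathcal B_0$, such that

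1. no edge joins two different paths $\mathcal A_i$;
2. every $\mathcal A_i$ is joined by an edge to every $\mathcal B_j$;
3. each state of each $\mathcal A_i$ has neighbors in at most one $\mathcal B_j$.

We can now prove the main theorem.

**Theorem 4** Suppose Assumption 2 holds and the graph contains a crossbar of order $t\ge t_0$, where $t_0$ is an absolute constant. Then every positive cost function satisfies

$$\sigma^*(r)\le Ke^{-ct},\qquad\rho(r)\le Kne^{-ct}\max r.\tag{13}$$

*Proof* For $i\in[t]$, choose adjacent states $c_i\in\mathcal A_i$ and $d_i\in\mathcal B_i$. Let $d_0$ be the goal. For $i\in[t]$ and $j\in\{0,\dots,t\}\setminus\{i\}$, define a route from $c_i$ as follows.

1. Move along $\mathcal A_i$ to a nearest state $e_{ij}$ that has a neighbor in $\mathcal B_j$.
2. Step to a neighbor in $\mathcal B_j$ that is nearest to $d_j$ along $\mathcal B_j$.
3. Move along $\mathcal B_j$ to $d_j$. If $j\neq0$, step to $c_j$.

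Any ties are broken once and for all. The routes along a sequence of distinct indices concatenate to a path without repeated states.

For $i,j\in[t]$, let $w_{ij}$ be the cost of the route. Let $M=w_{\mu\nu}$ be the largest of these costs. Apply Corollary 1 to the nodes other than $\mu$ and $\nu$. It gives two internally disjoint paths, from some node $i$ to some node $k$, with at least three arcs each. Replace their arcs by routes.

The two resulting paths share an initial segment in $\mathcal A_i$, ending at a state $x$. They also share a final segment, which begins at a state $z\in\mathcal B_k$ and ends at $c_k$. Otherwise they are disjoint. Removing the shared segments leaves a fork from $x$ to $z$. Both branches have interior states, and

$$|D_r|\le KMe^{-ct}.\tag{14}$$

Continue from $z$ to $c_k$, and then follow the routes $k\to\mu\to\nu\to0$. This tail meets the fork only at $z$, ends at the goal, and costs at least $M$. Let $Z$ be the set of states on the fork and the tail.

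We claim that the only neighbors of $x$ in $Z$ are its two successors on the branches. Let $j,j'$ be the nodes that follow $i$ on the two paths. By property 3, the states $c_i,e_{ij},e_{ij'}$ are distinct. By property 1, $x$ has no neighbor on any other path $\mathcal A_{i'}$. Since $\mathcal A_i$ is induced, $x$ has at most two neighbors on it.

Suppose first that $e_{ij}$ and $e_{ij'}$ lie on opposite sides of $c_i$. Then $x=c_i$, and its neighbors on $\mathcal A_i$ are its two successors. Its other neighbors in the crossbar lie in $\mathcal B_i$, which is disjoint from $Z$.

Otherwise, let $e_{ij}$ be the nearer of the two. Then $x=e_{ij}$. One of its neighbors on $\mathcal A_i$ is a successor, and the other lies on the removed initial segment. Its remaining neighbors in the crossbar lie in $\mathcal B_j$. Only the route $i\to j$ uses $\mathcal B_j$. That route enters at a neighbor of $x$ nearest to $d_j$ and then moves toward $d_j$, so it meets no second neighbor of $x$. This proves the claim.

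Define $h$ to follow the branches and the tail, taking either branch at $x$. At every neighbor of $x$ outside $Z$, let $h$ step to $x$. At each remaining state, let it follow a shortest path to the states already treated. This policy is admissible and exposes the fork.

In Theorem 2 we have $W\ge V^h(z)\ge M$. Also $M\le n\max r$. So (7) and (14) give (13). □

**Corollary 2** Under the hypotheses of Theorem 4, let the costs lie in $[1,R]$. Whenever the assumptions of [18] hold, the threshold (5) is at most $KnRe^{-ct}$, whatever the initial policy.

*Proof* The threshold is at most $2\gamma/b_0<\rho/C$. Here $C\ge1$ and $\rho\le\rho(r)$, so (13) applies. □

## Lattice Examples

We now apply these theorems to the systems in Table 1.

### Puddle World with Four Moves

Let $\Omega=\{0,\dots,N-1\}^2$ with $N\ge2$, and let the goal be $(0,0)$. The actions move up, down, left and right. A move that would leave the square has no effect. This is a lattice form of the puddle world in [18], with the costs left free.

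**Theorem 5** With four moves, every cost with values in $\{1,\dots,R\}$ has a perturbation $r$, of size at most $1/(2N)$, whose optimal policy is optimal for the original cost and which satisfies

$$\rho(r)\ge\frac1{2N^2},\qquad\sigma^*(r)\ge\frac1{16RN^6}.$$

Every cost in $[1,3]$ has $\sigma^*(r)\le4/(2N-3)$. Hence $B=\Theta(\log N)$.

*Proof* At $(p,q)$, let $s=p$ for the upward move, $s=-p$ for the downward move, and $s=0$ otherwise, as in [16]. A fork with one branch reversed is a simple closed lattice curve. By Green's formula, $D_s=\oint p\,dq$ is plus or minus the enclosed area, which lies between $1$ and $(N-1)^2$. Apply Theorem 1 with $S=n=N^2$.

For the other bound, consider the two boundary paths from $(N-1,N-1)$ to the goal. The other two actions at this corner are blocked, so any admissible policy that follows both paths exposes the fork. Here $|D_r|\le4(N-1)$ and

$$W\ge1+2+\dots+(2N-3)=(2N-3)(N-1).$$

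Theorem 2 completes the proof. □

### Puddle World with Eight Moves or Two Floors

The first variant adds the four diagonal moves. The second has states $\{0,\dots,N-1\}^2\times\{0,1\}$, the six coordinate moves, and the goal $(0,0,0)$. Blocked moves again have no effect, so both variants satisfy Assumption 2.

**Theorem 6** In either variant, for all sufficiently large $N$, every positive cost function satisfies

$$\sigma^*(r)\le Ke^{-cN},\qquad\rho(r)\le Ke^{-cN}\max r.$$

Some cost in $[1,3]$ has both $\sigma^*(r)$ and $\rho(r)$ at least $e^{-KN}$. Hence $B=\Theta(N)$.

*Proof* For eight moves, put $t=\lfloor(N-2)/6\rfloor$ and take the diagonals

$$\mathcal A_i=\{(p,q)\in\Omega:p+q=4(t+i)+1\},\qquad\mathcal B_j=\{(p,q)\in\Omega:p-q=4j\}.$$

These are induced paths, and the two families are disjoint by parity. A move changes each of $p+q$ and $p-q$ by at most two. This gives property 1. It also gives property 3, because $p-q$ is odd on $\mathcal A_i$. The state $(2(t+i+j)+1,\,2(t+i-j))$ lies on $\mathcal A_i$, and its left neighbor lies on $\mathcal B_j$. This gives property 2.

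For two floors, put $t=\lfloor(N-1)/2\rfloor$. Let $\mathcal A_i$ be the row $q=2i$ on floor 1, and let $\mathcal B_j$ be the column $p=2j$ on floor 0. The three properties are immediate. In both variants, Theorem 4 gives the first assertion, with the factor $n\le2N^2$ absorbed into the constants.

For the construction, we assign levels to the states. Give the states of the middle row and middle column, on all floors, distinct levels $0,1,2,\dots$. There are at most $4N$ such states. Their removal leaves mutually nonadjacent rectangles with sides at most $N/2$. Treat each rectangle recursively, starting from the first unused level. Different rectangles reuse the same levels, so at most $8N$ levels occur. By induction, every nonempty connected set of states has a unique state of least level.

Number the actions from $1$ to at most $8$, and put $s(x,u)=u\,9^{\operatorname{level}(x)}$. The states of a fork other than its end form a connected set. Let $\lambda$ be their least level. The unique state of that level contributes $\pm u9^\lambda$ to $D_s$, or $(u-u')9^\lambda$ with $u\ne u'$ if it is the starting state. This contribution is not divisible by $9^{\lambda+1}$, while all the others are. Thus $D_s\ne0$. Apply Theorem 1 with $r_0\equiv2$ and $S=n9^{8N}$. □

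The orders of $B$ in Theorems 5 and 6 do not change if the position varies continuously in $[0,N)^2$, with goal region $[0,1)^2$. The fractional part of the position is invariant, so the system splits into copies of the lattice. The obstructions use one copy, and the constructions can be repeated on all copies.

### A World with a Clock

An intermediate order occurs in a system where no state other than the goal can be revisited. Let $N=2^j$ with $j\ge1$, and let $T=2N^2$. A state consists of a time in $\{0,\dots,T-1\}$ and a position in $\mathbb Z_N^2$. The goal is entered at time $T$.

Time is divided into $N$ rounds, each with two phases of $N$ steps. The actions are *wait* and *advance*. Advancing adds one to the first coordinate in a first phase, and to the second coordinate in a second phase. Costs may depend on time. Every policy is admissible.

**Theorem 7** In this system, every cost in $[1,R]$ satisfies

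$$\max\{\rho(r),\sigma^*(r)\}\le4R\,N^{(5-\log_2N)/2}.\tag{15}$$

Some cost in $[1,3]$ has both quantities at least $N^{-K\log_2 N}$. Hence $B=\Theta(\log^2N)$.

*Proof* Let $\alpha=(\alpha_1,\dots,\alpha_{N-1})\in\mathbb Z_N^{N-1}$, and put $\alpha_0=\alpha_N=0$. Associate with $\alpha$ the trajectory that moves from $(\alpha_{i-1},\alpha_{i-1})$ to $(\alpha_i,\alpha_i)$ in round $i$. In each phase, it advances until the active coordinate equals $\alpha_i$ and then waits.

Suppose two sequences differ at every index of an interval $\{i,\dots,k\}$ and agree elsewhere. Their trajectories separate in the first phase of round $i$ and do not meet again in that phase. In each later phase, up to and including the first phase of round $k+1$, their inactive coordinates differ. In the following phase they meet, and then they remain together. So they differ by a single fork, and both of its branches have interior states.

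Since there are only two actions, a policy following both branches exposes this fork, and $W\ge1$. Let $\varepsilon$ be the least $|D_r|$ among all these forks. By Theorem 2, it suffices to bound $\varepsilon$, and we may assume $0<\varepsilon\le RT$.

Consider a family of sequences that agree outside an interval $I$ of $2^k-1$ indices and whose trajectory costs differ pairwise by less than $\varepsilon$. We claim that its density in $\mathbb Z_N^I$ is at most

$$\pi_k=\prod_{i=1}^k\frac{2^i}{N}.$$

This is trivial for $k=0$. For $k\ge1$, fix one member of the family. By the definition of $\varepsilon$, every member agrees with it at some index $p\in I$. For each $p$, the set $I\setminus\{p\}$ contains an interval of $2^{k-1}-1$ indices. Fix the entries outside this smaller interval in all possible ways and apply the induction hypothesis. It follows that the members agreeing at $p$ have density at most $\pi_{k-1}/N$. Summing over $p$ proves the claim.

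Now take $k=j$. The cost range $[0,RT]$ is covered by at most $2RT/\varepsilon$ half-open intervals of length $\varepsilon$. Each contains the costs of at most a fraction $\pi_j=2^{-j(j-1)/2}$ of all sequences. Hence $\varepsilon\le2RT\,2^{-j(j-1)/2}$, which gives (15).

For the construction, number the steps $\tau=1,\dots,T$, and let $\nu(\tau)$ be the exponent of two in $\tau$. Then $\nu(\tau)\le2j+1$. Each step has $2N^2=T$ state–action pairs. Number them from $1$ to $T$, and give the pair numbered $i$ the weight $s=i\,T^{2j+1-\nu(\tau)}$.

The branches of a fork use different pairs at every step of some interval of steps. An interval of positive integers has a unique element $\tau$ with the largest $\nu(\tau)$. Its contribution to $D_s$ is not divisible by $T^{2j+2-\nu(\tau)}$, while all the other contributions are. Thus $D_s\ne0$. Apply Theorem 1 with $r_0\equiv2$, $S=T^{2j+3}$ and $n=2N^4+1$. □

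## Discussion and Conclusion

For the systems in Table 1, we have determined up to constant factors how many bits API needs to reproduce every exact improvement step. With four moves, a small perturbation of bounded integer costs gives the uniform gap of [18] at an inverse-polynomial size. With eight moves or a second floor, both the relative gap and the true tolerance are exponentially small for all positive costs. In those systems, the smallness of threshold (5) is forced by the conclusion it guarantees.

The lower bounds concern step-by-step agreement, in the worst case over admissible policies and approximators. They do not say that API fails to reach an optimal policy by a different sequence of steps. Also, Definition 4 counts an exact tie as a failure, in keeping with the gap assumption of [18]. For all costs outside finitely many hyperplanes, no fork is exactly balanced, and our constructions make API select an action that is not greedy. For bounded integer costs, inverse-polynomial accuracy suffices if any one of several tied actions is accepted.

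The constant $c$ obtained in Theorem 3 is very small, so the exponential bounds are asymptotic and give no numerical information for small grids. The full cube $\{0,\dots,N-1\}^3$ also remains open. It contains the two-floor crossbar, which gives $B=\Omega(N)$, while the level construction with separating planes gives $B=O(N^2)$.
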